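# The Price of Robustness in Backward Passes: Tight Bounds for Non-Convex CVaR and χ² Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss-scaling optimizers for Distributionally Robust Optimization (DRO) access a model through *passes*. A pass returns the group losses and one weighted sum of their gradients. We determine how many passes are needed to make the gradient of the Moreau envelope at most $\varepsilon$, for small $\varepsilon$ and unrestricted dimension. The losses are smooth and non-convex, and their gradients have bounded variance across groups. For CVaR at a fixed level over $c$ equally weighted groups, with a KL penalty of strength $\lambda\ge0$, the answer is

$$\Theta\Big(\varepsilon^{-2}\big(1+\min\{(\varepsilon\Lambda)^{-1/3},(c/\Lambda)^{1/4}\}\big)\Big),\qquad \Lambda=\max\{1,\lambda/\varepsilon^2\}.$$

With many groups and no penalty this is $\Theta(\varepsilon^{-7/3})$, strictly between the rate $\varepsilon^{-2}$ of ordinary training and the rate $\varepsilon^{-3}$ of general non-convex–concave problems. The same law holds for χ² objectives. The upper bound is attained by a deterministic full-batch method, whose arithmetic is not counted. The lower bound holds for every randomized algorithm, and so covers mini-batching and adaptive updates. It rests on a direct-sum theorem for approximate null vectors of a Gaussian matrix.

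## 1 Introduction

Let $f_1,\dots,f_c$ be the losses of a model on $c$ groups of data, and let $\hat\pi$ be a positive probability vector. Empirical risk minimization (ERM) solves

$$\min_{\theta\in\mathbb R^d}\Big\{\bar f(\theta):=\sum_{i=1}^c\hat\pi_if_i(\theta)\Big\}.\tag{1}$$

For smooth non-convex losses, gradient descent reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ backward passes, which is optimal [Carmon et al., 2020]. DRO lets an adversary choose the weights from a set $\mathcal U$, subject to a penalty $D$:

$$\min_{\theta\in\mathbb R^d}\Big\{\Phi(\theta):=\max_{\pi\in\mathcal U}\ \sum_{i=1}^c\pi_if_i(\theta)-\lambda D(\pi)\Big\}.\tag{2}$$

Feoktistov et al. [2025] argue that a method for (2) should fit the ordinary training loop. Their optimizer ALSO reads the losses, rescales them and backpropagates once per step. For the KL penalty they give an iteration bound of order $\lambda^{-4}\varepsilon^{-2}$. This raises a basic question: *how many more such steps does robustness require?* Existing theory leaves three gaps.

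- **Generic rates ignore the structure of DRO.** Accelerated minimax methods pay a factor $\min\{\lambda^{-1/2},\varepsilon^{-1}\}$ over ERM. Computing every group gradient costs a factor $c$.
- **Generic lower bounds concern larger classes.** They do not show that (2) is harder than (1).
- **Practical optimizers are randomized.** Lower bounds for deterministic or linear-span methods do not cover mini-batch Adam.

We close these gaps for CVaR and χ² objectives. Our contributions are the following.

- **Algorithm.** A full-batch extragradient method that recycles a model of the Jacobian attains the rate in the abstract (Theorem 1).
- **Lower bound.** In high dimension, no randomized algorithm improves on this rate by more than a constant factor (Theorem 2 and Corollary 3). The lower bound also applies to KL balls and to worst-group training, where we do not claim that it is tight.
- **Direct-sum theorem.** Finding many independent approximate null vectors of a nearly square $k\times(k+\nu)$ Gaussian matrix costs $\Omega(k/\nu)$ matrix-vector products per vector (Theorem 4).

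## 2 Background

General non-convex–strongly-concave problems with condition number $\kappa$ can be solved with $\tilde O(\sqrt\kappa\,\varepsilon^{-2})$ gradients [Lin et al., 2020]. This rate is optimal for that class [Li et al., 2021; Zhang et al., 2021; W. Wu et al., 2026]. Without strong concavity the rate is $\tilde O(\varepsilon^{-3})$ [Thekumparampil et al., 2019], and it is optimal for zero-respecting methods [Q. Wu et al., 2026].

The table specializes the known results to (2) with CVaR at a fixed level and $\lambda\le1$. The constants of Assumption 1 below are held fixed.

| Result | Passes |
|---|---|
| ALSO, with mini-batches [Feoktistov et al., 2025] | $O(\lambda^{-4}\varepsilon^{-2})$ |
| Accelerated proximal methods | $\tilde O(\min\{\lambda^{-1/2}\varepsilon^{-2},\varepsilon^{-3}\})$ |
| Prox-linear method with full Jacobians [Drusvyatskiy and Paquette, 2019] | $O(c\,\varepsilon^{-2})$ |
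| Lower bound inherited from ERM | $\Omega(\varepsilon^{-2})$ |
| **This paper**, $\lambda=0$ | $\Theta(\min\{\varepsilon^{-7/3},c^{1/4}\varepsilon^{-2}\})$ |
| **This paper**, $c\ge\varepsilon^{-4/3}$ | $\Theta(\varepsilon^{-2}+\min\{\varepsilon^{-7/3},\lambda^{-1/3}\varepsilon^{-5/3}\})$ |

## 3 Problem Statement

The set $\mathcal U$ is a closed convex subset of the simplex that contains $\hat\pi$. The penalty $D$ is either $\mathrm{KL}[\pi\|\hat\pi]$ or $\chi^2(\pi)=\sum_i(\pi_i-\hat\pi_i)^2/\hat\pi_i$. In both cases $0\le D\le\chi^2$. Weight decay can be absorbed into the losses.

**Assumption 1.** Each $f_i$ is $L$-smooth, $\Phi(0)-\inf\Phi\le\Delta$, and for some $K>0$ and all $\theta$,

$$\sum_i\hat\pi_i\|\nabla f_i(\theta)-\nabla\bar f(\theta)\|^2\le K^2.$$

The last condition holds, for example, for $K$-Lipschitz losses.

**Definition 1 (Pass).** A pass at $(\theta,p)\in\mathbb R^d\times\mathbb R^c$ returns $f_1(\theta),\dots,f_c(\theta)$ and $\sum_ip_i\nabla f_i(\theta)$.

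This is the first-order oracle of the saddle problem (2). An algorithm knows $\mathcal U$, $\hat\pi$, $D$ and the numerical parameters. It may compute arbitrarily between passes.

**Definition 2 (Stationary point, cf. Davis and Drusvyatskiy [2019]).** Let $\hat\theta$ minimize the $L$-strongly convex function $\Phi(\cdot)+L\|\cdot-\theta\|^2$. The point $\theta$ is $\varepsilon$-stationary if $2L\|\hat\theta-\theta\|\le\varepsilon$.

Our bounds are expressed through

$$T=\frac{L\Delta}{\varepsilon^2},\qquad Q(\Lambda)=\min\Big\{\Big(\frac{K}{\varepsilon\Lambda}\Big)^{1/3},\Big(\frac c\Lambda\Big)^{1/4}\Big\}.$$

Here $T$ is the cost of ERM, and $1+Q$ will be the price of robustness.

## 4 Extragradient with a Recycled Jacobian

**Assumption 2.** For some $\varrho,\alpha>0$, we have $\chi^2\le\varrho$ on $\mathcal U$, and $D$ is $\alpha$-strongly convex on $\mathcal U$ in the norm $(\sum_iv_i^2/\hat\pi_i)^{1/2}$.

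For $D=\chi^2$ one can take $\alpha=2$. For the KL penalty and any subset of the CVaR set $\{\pi\le\hat\pi/\alpha\}$, the assumption holds with $\varrho=1/\alpha$. Every $\mathcal U$ is such a subset with $\alpha=\min_i\hat\pi_i$.

Change variables to $y_i=(\pi_i-\hat\pi_i)/\sqrt{\hat\pi_i}$. Put $F_i=\sqrt{\hat\pi_i}(f_i-\bar f)$, and let $J$ be the Jacobian of $F$. Set $\delta_0=\varepsilon^2/(32L)$ and

$$g(y)=\lambda D(\pi)+\frac{\delta_0}{\varrho}\|y\|^2,\qquad R(v)=\max_y\{\langle y,v\rangle-g(y)\},\qquad\tilde\Phi=\bar f+R(F),$$

where $g=+\infty$ if $\pi\notin\mathcal U$. The function $g$ is $\mu$-strongly convex with $\mu=\alpha\lambda+2\delta_0/\varrho$. For a $c\times d$ matrix $B$, define

$$\mathcal L_B(u,y)=\langle\nabla\bar f,u\rangle+\frac L2\|u\|^2+\langle y,F+Bu\rangle-g(y)-R(F).$$

Here and in the algorithm, $\nabla\bar f$, $F$ and $J$ are evaluated at the current $\theta$.

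**Algorithm 1.**

*Parameters:* $\Lambda_+=\max\{1/\varrho,\alpha\lambda L/\varepsilon^2\}$, $Q=Q(\Lambda_+)$, $q=\lceil Q\rceil$, $\eta=q\sqrt{L\mu}$ and $\bar K=\varepsilon\Lambda_+Q^3\le K$.

*Reset:* if $\bar K=K$, set $B=0$. Otherwise set $B=J$, using $c$ passes.

1. Set $\theta=0$ and reset.
2. Set $(u,y)=(0,\nabla R(F))$. Repeat the following trial until $8q$ trials have been accepted.
   - With $E=J-B$, find the saddle point $(u',y')$ of
   $$\mathcal L_B(u',y')+\langle E^\top y,u'\rangle+\langle y',Eu\rangle+\frac q2\big(L\|u'-u\|^2-\mu\|y'-y\|^2\big).$$
   Put $a=u'-u$ and $b=y'-y$.
   - If $\|Ea\|>\eta\|a\|$, reject and add $(Ea)a^\top/\|a\|^2$ to $B$.
   - Otherwise, if $\|E^\top b\|>\eta\|b\|$, reject and add $b(E^\top b)^\top/\|b\|^2$ to $B$.
   - Otherwise accept, and set $u\leftarrow u'-E^\top b/(qL)$ and $y\leftarrow y'+Ea/(q\mu)$.
3. Let $\bar u$ be the average of the accepted $u'$. If $\tilde\Phi(\theta+\bar u)>\tilde\Phi(\theta)-\delta_0$, return $\theta$.
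4. Set $\theta\leftarrow\theta+\bar u$. Reset if the path travelled since the last reset is longer than $\bar K/L$. Go to Step 2.

**Discussion.** The matrix $E$ is never formed. A product with $J^\top$ is one pass. A product $Jv$ is replaced by $(F(\theta+hv)-F(\theta))/h$, which has error at most $Lh\|v\|^2/2$. We choose $h$ so that this error is at most $\delta_0/(16\sqrt\varrho)$ and, for $v=a$, also at most $\eta\|a\|/4$. A trial therefore costs $O(1)$ passes.

An accepted trial is a forward-backward-forward step [Tseng, 2000], and a rejected trial is a Broyden update [Broyden, 1965]. The rule that a trial either makes progress or improves a matrix model comes from Karmarkar et al. [2025].

### 4.1 Convergence

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $T\ge\max\{1,K/\varepsilon\}$. Algorithm 1 returns an $\varepsilon$-stationary point after $O\big(T(1+Q(\Lambda_+))\big)$ passes.

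If $\lambda>0$, a point with $\|\nabla\Phi\|\le2\varepsilon$ is obtained with $O(\sqrt\kappa\log\kappa)$ further passes, where $\kappa=3+K^2/(\alpha\lambda L)$.

The proof is in Appendix A.

**Discussion.** To see where the cube root comes from, take $\lambda=0$ and $\varrho=1$. Each outer step needs about $q$ accepted trials. On average it moves $J$ by $O(\varepsilon)$ in Frobenius norm, so it adds $O(K\varepsilon)$ to $\|J-B\|_F^2$. A rejection removes about $q^2\varepsilon^2$ from this quantity. Balancing $q$ against $K/(\varepsilon q^2)$ gives $q^3=K/\varepsilon$.

The theorem includes the KL penalty on the whole simplex, which is the objective of ALSO. For fixed $\lambda>0$ and $\hat\pi$, the cost is $O(L\Delta/\varepsilon^2)$ plus terms of order $\varepsilon^{-5/3}$. The leading term contains no condition number.

## 5 Lower Bound for Randomized Algorithms

**Assumption 3.** The vector $\hat\pi$ is uniform. For some $\vartheta\in(0,1]$, the set $\mathcal U$ contains every probability vector with $\max_i|c\pi_i-1|\le\vartheta$.

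**Theorem 2.** There is a universal constant $C$ with the following property. Let Assumption 3 hold, let $T\ge\max\{C,K/\varepsilon\}$, and put $\Lambda_-=\max\{\vartheta^{-2},\lambda L/\varepsilon^2\}$. Then there are a dimension $d$ and a distribution over losses satisfying Assumption 1 on which every randomized algorithm with at most

$$T\big(1+Q(\Lambda_-)\big)/C$$

passes outputs an $\varepsilon$-stationary point with probability at most $1/2$.

**Corollary 3.** Let $\hat\pi$ be uniform and $T\ge\max\{C,K/\varepsilon\}$. Consider the number of passes needed to succeed with probability $2/3$, in the worst case over all dimensions and all losses satisfying Assumption 1. It is $\Theta\big(T(1+Q(\Lambda))\big)$ in each of the following cases.

1. CVaR at level $\alpha\in(0,1)$ with the KL penalty and $\lambda\ge0$. Here $\Lambda=\max\{1,\lambda L/\varepsilon^2\}$, and the constants depend only on $\alpha$.
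2. The ball $\chi^2\le\varrho$, for $0<\varrho\le1$, with the χ² penalty and $\lambda\ge0$. Here $\Lambda=\max\{1/\varrho,\lambda L/\varepsilon^2\}$, and the constants are universal.
3. The whole simplex with the χ² penalty and $\lambda\ge\varepsilon^2/L$. Here $\Lambda=\lambda L/\varepsilon^2$, and the constants are universal.

*Proof.* Apply Theorems 1 and 2 with $(\varrho,\vartheta)$ equal to $(1/\alpha,\min\{1,1/\alpha-1\})$, $(\varrho,\sqrt\varrho)$ and $(c,1)$, respectively. ∎

The main ingredient of Theorem 2 is the following result.

**Theorem 4 (Direct sum for null vectors).** Let $0<\zeta\le1$ and $1\le\nu\le\zeta^2k/32$. Let $\Gamma$ be a $k\times(k+\nu)$ standard Gaussian matrix. Suppose that a randomized algorithm computes at most $N\le k/2$ adaptive products with $\Gamma$ or $\Gamma^\top$ and outputs at most $N'$ vectors. Then there is a random subspace $\mathcal E$ with

$$\mathbb E\dim\mathcal E\le\frac{288\,N\nu}{\zeta^2k}$$

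such that, with probability at least $1-N'e^{-\nu/2}$, every output $x$ and every $\xi\in\ker\Gamma$ satisfy

$$\operatorname{dist}(\xi,\mathcal E)\le\zeta\|\xi\|+2\|x-\xi\|.$$

Theorems 4 and 2 are proved in Appendices B and C.

**Discussion.** Randomized lower bounds usually make the function flat in all undiscovered directions. That approach is not available for the Jacobian here, because its large part must vary slowly and is visible to random probes. Moreover, one matrix has to serve many consecutive subproblems, while the algorithm makes a number of queries proportional to its size. Theorem 4 shows that the subproblems cannot share much of their cost.

Theorem 2 applies to ALSO with any batch size and sampling scheme. Indeed, if every sample of group $i$ has loss $f_i$, then a mini-batch step can be simulated with $O(1)$ passes.

In case 1 of Corollary 3, robustness costs only a constant factor exactly when $\lambda L+\varepsilon^2\gtrsim\min\{K\varepsilon,c\varepsilon^2\}$.

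## 6 Limitations

Our results concern oracle complexity, and we report no experiments. Algorithm 1 uses full batches and exact arithmetic. It stores a $c\times d$ model and solves explicit convex–concave subproblems. The dependence on the CVaR level is not determined. For the whole simplex with the KL penalty or no penalty, both theorems apply, but they need not match when $c$ is large.

## 7 Related Work

**DRO algorithms.** Levy et al. [2020] and Mehta et al. [2024] study CVaR and χ² objectives with convex losses and count per-sample gradients. Sagawa et al. [2020] and Feoktistov et al. [2025] train networks by rescaling losses.

**Matrix games.** Karmarkar et al. [2025, 2026] solve a fixed matrix game with $\tilde O(\varepsilon^{-2/3})$ products by learning the matrix in Frobenius norm. Kornowski and Shamir [2024] prove a matching lower bound for deterministic algorithms. Our problem involves a drifting sequence of games, and its exponent comes from amortizing over that sequence.

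**Reuse of curvature.** Jiang et al. [2023, 2025] track changing Hessians with Frobenius-norm potentials. Doikov et al. [2023] refresh Hessians lazily. Algorithm 1 applies both ideas to the Jacobian in the prox-linear method.

**Lower-bound techniques.** Our chain of gates follows Carmon et al. [2020]. Braverman et al. [2020] use the fact that adaptive queries leave a smaller random matrix of the same type unexplored. Theorem 4 combines this fact with a log-determinant potential that counts the null vectors found.

## 8 Conclusion

For smooth non-convex losses, we determined the pass complexity of the CVaR and χ² objectives in Corollary 3 up to constant factors. Without a penalty and at a fixed uncertainty level, robustness multiplies the cost of ERM by $1+\min\{(K/\varepsilon)^{1/3},c^{1/4}\}$. A large enough penalty removes this factor, and randomization does not reduce it.

---

Auxiliary notation is local to each appendix.

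## Appendix A. Convergence of Algorithm 1

### A.1 Auxiliary inequalities

We have $\Phi-\delta_0\le\tilde\Phi\le\Phi$ and $L\mu\ge\varepsilon^2\Lambda_+/16$. Assumption 1 gives

$$\|J\|_F\le K,\qquad\|J(\theta)-J(\theta')\|_F\le L\|\theta-\theta'\|.$$

Fix $\theta$ and let $m(u)=\max_y\mathcal L_J(u,y)$. The maximizer is $y(u)=\nabla R(F+Ju)$, and $m(0)=0$. Let $u^*$ minimize $m$, and put $\delta=-m(u^*)$. Each loss differs from its linearization by at most $L\|u\|^2/2$, and $\pi$ is a probability vector. Hence

$$m(u)-L\|u\|^2\le\tilde\Phi(\theta+u)-\tilde\Phi(\theta)\le m(u).\tag{3}$$

Since $R$ is convex and $1/\mu$-smooth,

$$m(u)-m(u^*)\ge\frac L2\|u-u^*\|^2+\frac\mu2\|y(u)-y(u^*)\|^2.\tag{4}$$

### A.2 Main lemma

**Lemma 5.** The error $e=m(\bar u)-m(u^*)$ satisfies $e\le(\delta+\delta_0)/3$.

*Proof.* Use the Euclidean norm $\|(u,y)\|_\circ^2=L\|u\|^2+\mu\|y\|^2$. Consider an accepted trial from $z=(u,y)$, with $w=(u',y')$ and new point $z^+=(u^+,y^+)$. The optimality conditions of the trial give

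$$\nabla_u\mathcal L_J(w)=qL(u-u^+),\qquad q\mu(y^+-y)+\xi\in\partial_y\mathcal L_J(w).$$

Here $\xi$ is the sum of two finite-difference errors, so $\|\xi\|\le\delta_0/(8\sqrt\varrho)$. The two acceptance tests give $\|z^+-w\|_\circ\le\|z-w\|_\circ$.

Let $v=(u^*,y(\bar u))$. The domain of $g$ has diameter at most $2\sqrt\varrho$. By convexity and concavity,

$$\begin{aligned}\mathcal L_J(u',y(\bar u))-\mathcal L_J(u^*,y')&\le q\langle z-z^+,w-v\rangle_\circ+\delta_0/4\\&=\tfrac q2\big(\|z-v\|_\circ^2-\|z^+-v\|_\circ^2+\|z^+-w\|_\circ^2-\|z-w\|_\circ^2\big)+\delta_0/4\\&\le\tfrac q2\big(\|z-v\|_\circ^2-\|z^+-v\|_\circ^2\big)+\delta_0/4.\end{aligned}$$

Rejected trials leave $z$ unchanged. Averaging over the $8q$ accepted trials gives

$$e\le\tfrac1{16}\|(0,y(0))-v\|_\circ^2+\delta_0/4.$$

By (4) at $0$ and at $\bar u$, the squared norm is at most $4\delta+4e$. Rearranging proves the claim. ∎

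### A.3 Proof of Theorem 1

Let $s=\tilde\Phi(\theta)-\tilde\Phi(\theta+\bar u)$. By (3) and Lemma 5,

$$s\ge\delta-e\ge(2\delta-\delta_0)/3.\tag{5}$$

*Correctness.* On termination $s<\delta_0$, so $\delta<2\delta_0$. Put $\hat u=\hat\theta-\theta$. Strong convexity and (3) give

$$\tfrac L2\|\hat u\|^2\le\Phi(\theta)-\Phi(\hat\theta)-L\|\hat u\|^2\le\delta_0-m(\hat u)\le3\delta_0.$$

Therefore $4L^2\|\hat u\|^2\le24L\delta_0\le\varepsilon^2$.

*Accepted trials and path length.* In every other outer step $s\ge\delta_0$. These decreases sum to at most $\Delta+\delta_0$. So there are $O(T)$ outer steps and $O(Tq)$ accepted trials.

In such a step, (5) and Lemma 5 give $\delta\le2s$ and $e\le s$. By (4),

$$\|\bar u\|\le4\sqrt{s/L}\le4s/\sqrt{L\delta_0}.$$

The total path length is thus $O(\varepsilon T/L)$. Since $\bar K\le K\le\varepsilon T$, there are $O(\varepsilon T/\bar K)$ resets.

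*Rejected trials.* A rejection by the second test lowers $\|E\|_F^2$ by more than $\eta^2$. A rejection by the first test changes $E$ only in the direction $a$. It reduces $\|Ea\|/\|a\|$ from at least $3\eta/4$ to at most $\eta/4$, so it lowers $\|E\|_F^2$ by at least $\eta^2/2$.

After a reset, $\|E\|_F\le\bar K$. Until the move that triggers the next reset, $J$ moves by at most $\bar K$ in total. Hence $\|E\|_F\le2\bar K$ throughout this period, and the moves add at most $4\bar K^2$ to $\|E\|_F^2$. The period therefore contains at most $10\bar K^2/\eta^2$ rejections. Their total number is

$$O(\varepsilon T\bar K/\eta^2)=O(TQ^3/q^2)=O(TQ).$$

*Resets.* They use passes only if $\bar K<K$, in which case $c=\Lambda_+Q^4$. Their total cost is then $O(c\,\varepsilon T/\bar K)=O(TQ)$.

*Gradient norm.* Let $\lambda>0$. In the variable $y$, the maximizer in (2) is $K/(\alpha\lambda)$-Lipschitz in $\theta$. So $\Phi$ is $(L+K^2/(\alpha\lambda))$-smooth, and the problem in Definition 2 has condition number at most $\kappa$. Start accelerated gradient descent on it at $\theta$, which is within $\varepsilon/(2L)$ of $\hat\theta$. After $O(\sqrt\kappa\log\kappa)$ steps the distance to $\hat\theta$ is at most $\varepsilon/(\kappa L)$. Since $\|\nabla\Phi(\hat\theta)\|\le\varepsilon$, the claim follows. ∎

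## Appendix B. Proof of Theorem 4

Fix the algorithm's random seed. We reveal more than it asks for, and maintain subspaces $X\subseteq\mathbb R^{k+\nu}$ and $Y\subseteq\mathbb R^k$ and a linear map $S:X\to\mathbb R^{k+\nu}$. All three are determined by the revealed data. Write $P_X$ for the orthogonal projector onto $X$. The invariants are:

1. $\dim X=\dim Y+\nu$, and $\Gamma-P_Y\Gamma P_X$ is known.
2. Given the revealed data, $G=P_Y\Gamma|_X$ is standard Gaussian.
3. $\ker\Gamma=S(\ker G)$, and $\|Sx\|\ge\|x\|$ for $x\in X$.

Initially $X$ and $Y$ are the whole spaces and $S=I$.

To answer a query it suffices to reveal $Gv$ for a unit $v\in X$, or $G^\top u$ for a unit $u\in Y$. In the first case set $u=Gv/\|Gv\|$. In the second set $v=G^\top u/\|G^\top u\|$. In both cases reveal both $Gv$ and $G^\top u$, and pass to $X'=X\cap v^\perp$ and $Y'=Y\cap u^\perp$. By rotational invariance, $G'=P_{Y'}G|_{X'}$ is again conditionally standard Gaussian. It remains to update $S$.

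*Product with $\Gamma^\top$.* Here $Gx=0$ holds exactly when $x\in X'$ and $G'x=0$. Take $S'=S|_{X'}$. Then $S'S'^\top\preceq SS^\top$.

*Product with $\Gamma$.* Let $n=\dim Y$, $\rho=\|Gv\|$ and $g=P_{X'}G^\top u$. Then $\rho^2\sim\chi_n^2$, and $g$ is an independent standard Gaussian vector in $X'$. For $x\in X'$,

$$G(tv+x)=(t\rho+\langle g,x\rangle)u+G'x.$$

Take $S'x=S(x-\langle g,x\rangle v/\rho)$, which preserves invariant 3. We have $\mathbb Eg=0$ and $\mathbb E[\|g\|^2/\rho^2]=(n+\nu-1)/(n-2)$. Conditionally on the past, this gives

$$\mathbb E\,S'S'^\top=SS^\top+\frac{\nu+1}{n-2}(Sv)(Sv)^\top.\tag{6}$$

*The potential.* Let $a=\nu/k$, and let $\sigma_i\ge1$ be the singular values of $S$. Define

$$\Psi=\log\det(I+aSS^\top)-\dim X\cdot\log(1+a)=\sum_i\log\frac{1+a\sigma_i^2}{1+a}.$$

Every summand is nonnegative, and initially $\Psi=0$.

Note that $a\,v^\top S^\top(I+aSS^\top)^{-1}Sv\le1$. By concavity of $\log\det$, equation (6) and the matrix determinant lemma, a product with $\Gamma$ raises the expected log-determinant by at most $(\nu+1)/(n-2)$. This is at most $8a$, because $n\ge k/2$ and $k\ge32$. A product with $\Gamma^\top$ does not raise it. The drop in $\dim X$ adds at most $a$ to $\Psi$. Hence $\mathbb E\Psi\le9aN$ at the end.

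Let $\mathcal E$ be spanned by the left singular vectors of the final $S$ with $\sigma_i^2>\zeta^2/(8a)$. Each of them contributes at least $\log(1+\zeta^2/8)-a\ge\zeta^2/32$ to $\Psi$. This proves the bound on $\mathbb E\dim\mathcal E$.

*The outputs.* Condition on the revealed data. Then $\ker G$ is a uniformly random $\nu$-dimensional subspace of $X$, and $\dim X\ge k/2$. For a fixed $b\in X$,

$$\|P_{\ker G}b\|^2\le4\nu\|b\|^2/\dim X$$

with probability at least $1-e^{-\nu/2}$ [Dasgupta and Gupta, 2003].

For each output $x$, apply this to $b=S^\top x_\perp$, where $x_\perp=x-P_{\mathcal E}x$. By the definition of $\mathcal E$, we get $\|P_{\ker G}S^\top x_\perp\|\le\zeta\|x_\perp\|$. Any $\xi\in\ker\Gamma$ equals $S\xi'$ for some $\xi'\in\ker G$ with $\|\xi'\|\le\|\xi\|$. Therefore

$$\|x_\perp\|^2=\langle x_\perp,\xi\rangle+\langle x_\perp,x-\xi\rangle\le\|x_\perp\|\big(\zeta\|\xi\|+\|x-\xi\|\big).$$

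Finally, $\operatorname{dist}(\xi,\mathcal E)\le\|x_\perp\|+\|x-\xi\|$. ∎

## Appendix C. Proof of Theorem 2

The instance is a chain of gates. A gate opens when the algorithm presents an approximate null vector of the current matrix. A scalar clock follows the progress along the chain and slowly replaces the matrix.

Write $\Lambda=\Lambda_-\ge1$. We first construct a normalized instance, valid for any penalty strength $\lambda'\le\Lambda$. Fix $r=1/200$. Small universal constants $\gamma$, $\epsilon_0$ and $\eta$ will be chosen in this order. Let $q$ be an integer larger than a universal constant, and put

$$m=\lceil\Lambda q^3\rceil,\qquad k=qm,\qquad s=\lfloor\eta m/4800\rfloor,\qquad Y=\lceil m/\gamma\rceil.$$

Assume $c\ge200k$.

### C.1 Auxiliary lemmas

Let $\Gamma$ be a $k\times(k+2m)$ standard Gaussian matrix. Put $A=\operatorname{diag}(q^{-1/2}I_m,I_{k+m})$ and $M=\Gamma A/\sqrt k$. Let $P$ project onto $\ker M$. For $j\le m$, let $\xi_j=AP\mathbf e_j$, where $\mathbf e_j$ is a coordinate vector. Then $\xi_j\in\ker\Gamma$ and $\|\xi_j\|\le1$.

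Call $\Gamma$ *good* if all $k$ singular values of $M$ lie in $[1/(4q),3]$ and the matrix $[\xi_1,\dots,\xi_m]$ has smallest singular value at least $1/25$.

**Lemma 6.** The matrix $\Gamma$ is good with probability at least $1/2$. For each $j\le m$ there is a vector $\kappa_j$, computable with $9600q$ products, such that $\|\kappa_j-P\mathbf e_j\|\le r/4$ whenever $\Gamma$ is good.

*Proof.* For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001].

Applied to $\Gamma$, this gives $\|M\|\le3$. Applied to the last $k+m$ columns, it gives the lower bound $1/(4q)$, because $\sqrt{k+m}-\sqrt k\ge0.4\sqrt k/q$ and $\sqrt k/q\ge q$. Both failure probabilities tend to zero as $q$ grows.

The subspace $\ker\Gamma$ is uniformly distributed. So $\ker M$ has the law of the range of $X=\binom{X_1}{X_2}$, where $\sqrt mX_1$ and $\sqrt kX_2$ are independent standard Gaussian matrices of sizes $m\times2m$ and $(k+m)\times2m$. With probability tending to one, the singular values of $X_1$ lie in $[0.4,2.5]$ and those of $X_2$ lie in $[0.9,1.1]$. The last $k+m$ rows of $[\xi_1,\dots,\xi_m]$ form the matrix $X_2(X^\top X)^{-1}X_1^\top$. Its smallest singular value is at least $0.9\cdot0.4/7.5>1/25$.

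Let $n_0=4800q$. The formula

$$p(\tau^2)=\frac{\sin\big((2n_0+1)\arcsin(\tau/3)\big)}{(2n_0+1)\tau/3}$$

defines a polynomial of degree $n_0$ with $p(0)=1$. For $\tau\in[1/(4q),3]$ we have $|p(\tau^2)|\le6q/n_0=r/4$. Take $\kappa_j=p(M^\top M)\mathbf e_j$. ∎

**Lemma 7.** There is a centrally symmetric list $\omega_1,\dots,\omega_c$ in the unit ball of $\mathbb R^k$ such that $\frac1c\sum_i|\langle\omega_i,v\rangle|\ge\|v\|/(4\sqrt k)$ for all $v$.

*Proof.* Draw $c'=\lfloor c/2\rfloor\ge100k$ independent sign vectors $b_i$. For unit $v$, Khintchine's inequality gives $\mathbb E|\langle b_i,v\rangle|\ge1/\sqrt2$. By symmetrization and contraction,

$$\mathbb E\sup_{\|v\|=1}\Big(\mathbb E|\langle b_1,v\rangle|-\frac1{c'}\sum_i|\langle b_i,v\rangle|\Big)\le2\sqrt{k/c'}\le0.2.$$

So some draw has empirical mean at least $1/2$ for all unit $v$. Take the vectors $\pm b_i/\sqrt k$, together with $0$ if $c$ is odd. ∎

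### C.2 The hard losses

**Fixed functions.** We use the following.

- A smooth step $\sigma$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\sigma'>0$ on $(0,1)$.
- A smooth bump $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$.
- The Huber function $h(\tau)=\tau^2/2$ on $[0,5]$, continued linearly. It satisfies $h(\tau)\ge\tau-1/2$.
- The radial map $\operatorname{sq}(x)=m\,\varsigma(\|x\|/m)\,x/\|x\|$, with $\operatorname{sq}(0)=0$. Here $\varsigma$ is smooth and nondecreasing, equals the identity on $[0,1]$, and is constant on $[2,\infty)$.

**Random data.** There are $R$ blocks of $2Y$ consecutive links, so $n=2RY$ links in all. The following are drawn independently.

- Block $b$ receives a Gaussian matrix $\Gamma_b$ conditioned to be good, with associated matrix $M_b$.
- The first $s$ links of each block are *real*. A real link $t$ receives a uniform index $j_t\le m$. Its *hint* is $e^t=\mathbf e_{j_t}$. Its *key* $\kappa^t$ is the vector $\kappa_{j_t}$ of its block. All other links have $e^t=\kappa^t=0$.
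- Every link receives a uniform unit vector $v_t\in\mathbb R^{d_0}$.

**Variables.** These are $w_1,\dots,w_n\in\mathbb R^{d_0}$, $x\in\mathbb R^{k+2m}$ and a clock $y\in\mathbb R$. Put

$$a_t=\langle v_t,w_t\rangle+\tfrac12-\tfrac12\sqrt{1+\|w_t\|^2},\qquad\psi_t=\psi(a_t),\qquad\phi_t=\phi(a_t),$$

where $\psi(a)=\sigma(2a-1)$ and $\phi(a)=\sigma((a+9)/10)$. Set $\psi_t=1$ for $t\le0$ and $\psi_t=0$ for $t>n$. Note that

$$\langle v_t,w_t\rangle\le\|w_t\|/2\quad\Longrightarrow\quad a_t<1/2,\tag{7}$$

in which case $\psi_t$ vanishes near $w_t$. Further, put

$$\chi_t=\chi(y-t+\tfrac12),\qquad\beta_t=\chi\Big(\frac{\|x-\kappa^t\|}{2r}\Big),\qquad x^\circ=\sum_{t=1}^n\psi_{t-1}\chi_te^t,$$

$$Z=\int_0^y\sum_{t\in\mathbb Z}(1-2\psi_t)\,(1-|y'-t|)_+\,dy'.$$

At most one $\chi_t$ is nonzero, so $\|x^\circ\|\le1$.

Let $M(y)=M_b$ on $[2(b-1)Y,(2b-1)Y]$. For $b<R$, on the next interval of length $Y$ let

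$$M(y)=M_b+\sigma(y/Y-2b+1)(M_{b+1}-M_b).$$

Extend $M(y)$ as a constant on both remaining half-lines. The losses are $f_i=G+\ell_i$, where

$$G=Z+\gamma h(\|x-x^\circ\|)+\sum_{t=1}^n\Big[h\big((\|w_t\|-4)_+\big)-4\psi_t-\phi_t\big(\psi_{t+1}+\gamma\psi_{t-1}\chi_t\beta_t\big)\Big],$$

$$\ell_i=m\,\langle\omega_i,M(y)\operatorname{sq}(x)\rangle.$$

Thus $\Phi=G+\mathcal R$ with $\mathcal R=\max_{\pi\in\mathcal U}\{\langle\pi,\ell\rangle-\lambda'D(\pi)\}$. Taking $\pi=\hat\pi$ shows that $\mathcal R\ge0$.

**Lemma 8.** Each $f_i$ is $L_0$-smooth for a universal $L_0\ge1$. Moreover, $\|\nabla f_i-\nabla\bar f\|=O(m)$ and $\Phi(0)-\inf\Phi\le8n$.

*Proof.* The terms $h((\|w_t\|-4)_+)$ are $1$-smooth and act on disjoint variables. Regard the rest of $G$ as a function of $a_1,\dots,a_n,x,y$. Its partial gradients and its second-derivative blocks, which exist almost everywhere, are bounded. Each $a_t$ interacts with at most two other gates, and $(x,y)$ interacts only with gates satisfying $|t-y|\le2$. Each block row of the Hessian therefore has $O(1)$ nonzero blocks. The maps $w_t\mapsto a_t$ act on disjoint variables and have bounded first and second derivatives. So $G$ is $O(1)$-smooth.

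The derivatives of $\operatorname{sq}$ of orders $0,1,2$ are $O(m),O(1),O(1/m)$. Those of $M(y)$ are $O(1),O(1/Y),O(1/Y^2)$. Hence $\ell_i$ has gradient $O(m)$ and Hessian $O(1)$. Also $\bar f=G$. Finally, $\Phi(0)=0$, $Z\ge-(n+1)$ and $\Phi\ge G\ge-8n$. ∎

### C.3 Main lemma

**Lemma 9.** For suitable universal $\gamma$ and $\epsilon_0$, the following holds. If at some point a maximizer $\pi$ in $\mathcal R$ satisfies $\|\sum_i\pi_i\nabla f_i\|\le\epsilon_0$, then $a_n\ge3/4$ at that point.

*Proof.* Write $o(1)$ for quantities that tend to zero with $\epsilon_0$ when $\gamma$ is fixed, uniformly in everything else. All derivatives are those of $G+\langle\pi,\ell\rangle$ with $\pi$ held fixed. Note that $\langle\pi,\ell\rangle\ge\mathcal R\ge0$.

*Step 1: the gates.* We have $\partial G/\partial\psi_t\le2+5\gamma-4\le-1$. Hence $b_t:=-\partial G/\partial a_t$ satisfies

$$b_t\ge\psi'(a_t)+\phi'(a_t)\big(\psi_{t+1}+\gamma\psi_{t-1}\chi_t\beta_t\big)\ge0,\tag{8}$$

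and $b_t=0$ if $a_t\ge1$.

Differentiate in $w_t$ along $4v_t-w_t$. The function $a_t$ is concave and exceeds $2$ at $4v_t$. The term $h((\|w_t\|-4)_+)$ is convex and vanishes there. Therefore

$$b_t+h\big((\|w_t\|-4)_+\big)\le\epsilon_0(\|w_t\|+4).$$

It follows that $\|w_t\|\le5$, $a_t\ge-8$ and $b_t\le9\epsilon_0$.

By (8), each gate is either *open*, with $\psi_t=1-o(1)$ and $a_t\ge3/4$, or *closed*, with $\psi_t=o(1)$ and $a_t<3/4$. At a closed gate $\phi'(a_t)$ is bounded away from zero. Then (8) shows that the next gate is closed and that

$$\psi_{t-1}\chi_t\beta_t=o(1).\tag{9}$$

Suppose that gate $n$ is closed, and let $t$ be the first closed gate.

*Step 2: $\|x\|\le3$.* Suppose $\|x\|>2$. Then all the bumps $\beta_{t'}$ vanish near $x$. The derivative of $\langle\pi,\ell\rangle$ along $x$ is a nonnegative multiple of $\langle\pi,\ell\rangle$. Convexity of the Huber term gives

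$$\epsilon_0\|x\|\ge\gamma\big(h(\|x-x^\circ\|)-h(\|x^\circ\|)\big)\ge\gamma(\|x\|-2).$$

So $\|x\|\le3$ in all cases. In particular, $\operatorname{sq}$ is the identity and the Huber term is quadratic near the point.

*Step 3: the clock.* The derivative in $y$ of all terms other than $Z$ is $O(\gamma)$. For $\ell_i$ this uses $\|x\|\le3$ and $m/Y\le\gamma$.

The derivative $\partial_yZ$ interpolates the values $1-2\psi_{t'}$ linearly. Up to $o(1)$, it equals $2(y-t)+1$ clipped to $[-1,1]$. For small $\gamma$ we conclude that $|y-t+1/2|\le1/4$.

Thus $\chi_t=1$ and $x^\circ=e^t+o(1)$. By (9), $\beta_t=o(1)$. Since $\beta_t$ is nonnegative and $O(1)$-smooth, also $\nabla\beta_t=o(1)$.

*Step 4: the key.* If link $t$ is not real, differentiating along $x$ gives $\gamma\|x\|^2\le o(1)$. Then $\beta_t=1$, a contradiction.

If link $t$ is real, then $M(y)$ is the matrix of its block. Let $x^*=Pe^t$ and $d_x=\|x-Px\|$. Lemma 7 and goodness give

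$$\frac1c\sum_i|\ell_i|\ge\frac{m\,d_x}{16q\sqrt k}\ge\frac{\sqrt\Lambda}{16}\,d_x.$$

Let $\tau=16\gamma/\sqrt\Lambda\le\vartheta$. By central symmetry and Assumption 3, the weights $(1+\tau\operatorname{sign}\ell_i)/c$ lie in $\mathcal U$. Their penalty $D$ is at most $\tau^2$. Hence

$$\langle\pi,\ell\rangle\ge\mathcal R\ge\gamma d_x-256\gamma^2.$$

Differentiate along $x-x^*$. Since $M(y)x^*=0$, and $x^*-e^t$ is orthogonal to $\ker M(y)$ and has norm at most one,

$$o(1)\ge\langle\pi,\ell\rangle+\gamma\langle x-e^t,x-x^*\rangle\ge\langle\pi,\ell\rangle+\gamma\|x-x^*\|^2-\gamma d_x.$$

So $\|x-x^*\|^2\le256\gamma+o(1)\le(r/4)^2$ for small $\gamma$ and $\epsilon_0$. By Lemma 6, $\|x-\kappa^t\|\le r/2$. Again $\beta_t=1$, a contradiction. ∎

### C.4 Main theorem

**Scaling.** Let $q=\lfloor Q(\Lambda)/C_1\rfloor$ and $R=\lfloor T/(C_2m)\rfloor$, where first $C_2$ and then $C_1$ are large universal constants.

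If $q$ is below the constant required above, take all losses equal. Then $\Phi$ is $L$-smooth, and an $\varepsilon$-stationary point has $\|\nabla\Phi\|\le2\varepsilon$. Carmon et al. [2020] give a distribution over $L$-smooth functions with gap at most $\Delta$ on which finding such a point with probability above $1/2$ takes $\Omega(T)$ queries. This proves the theorem in that case.

Otherwise, the definition of $Q$ gives $k\le2c/C_1^4$ and $m\le2K/(\varepsilon C_1^3)\le2T/C_1^3$. Hence $c\ge200k$ and $R\ge1$. Stretch distances by $L_0\varepsilon/(L\epsilon_0)$ and multiply the losses by $V=L_0\varepsilon^2/(L\epsilon_0^2)$. The normalized penalty strength is $\lambda'=\lambda/V\le\Lambda$.

By Lemma 8, the rescaled losses are $L$-smooth. Their gradient deviation is $O(m\varepsilon)\le K$, and the initial gap is $O(Rm\varepsilon^2/L)\le\Delta$. So Assumption 1 holds.

We continue in normalized units. If the output is stationary, Danskin's theorem shows that its proximal point satisfies the hypothesis of Lemma 9. That point is within $\epsilon_0/2$ of the output. Since $a_n$ is $3/2$-Lipschitz, the output has $a_n>1/2$.

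**An idealized game.** Let the algorithm make at most $N=\lfloor T(1+Q(\Lambda))/C\rfloor$ passes. We run it in a game that starts at level $1$. At level $t$, the disclosed data are the hints $e^1,\dots,e^t$ and the pairs $(\kappa^{t'},v_{t'})$ for $t'<t$.

A query at level $t\le n$ *succeeds* if $\|x-\kappa^t\|\le r$, and the level then becomes $t+1$. In either case, the query is answered with all $\psi_{t'}$, $t'\ge t$, replaced by zero.

The formula for $G$ shows that this answer uses $\kappa^t$ and $v_t$ only if the query succeeds. Apart from the disclosed data, it needs one product from each side with each of the at most two matrices that appear in $M(\cdot)$ near $y$. We say that the query *touches* these matrices.

Undisclosed vectors $v_{t'}$ are independent of the play. For each query and for the output, each of them violates the hypothesis of (7) with probability at most $e^{-d_0/8}$. Choose $d_0$ so that $n(N+1)e^{-d_0/8}\le1/10$. Outside an event of probability $1/10$, the game coincides with the true run, and the output is stationary only if level $n+1$ is reached.

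**One block.** Call a block *cheap* if the following three conditions hold:

- all its real links are passed;
- at most $\eta sq/2$ queries are made at their levels;
- at most $\eta k$ queries touch its matrix.

We claim that each block is cheap with probability at most $1/5$.

Suppose not. In a cheap block, at least half of the real links take at most $\eta q$ queries. So there is a real link $t$ for which the following has probability at least $1/10$: level $t$ is reached after at most $\eta k$ touching queries, and it is passed within $\eta q$ more queries.

We build an algorithm that uses products with the block's matrix $\Gamma$. It samples all other random data itself.

1. It simulates the game until level $t$ is reached, and aborts if more than $\eta k$ touching queries are needed. It computes the earlier keys of the block by Lemma 6.
2. It saves the state just before $e^t$ is disclosed. For each $j\le m$, it restarts from this state with $e^t=\mathbf e_j$ and runs $\lfloor\eta q\rfloor$ queries, answering them as unsuccessful.
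3. It outputs $Ax$ for every query point $x$ in these continuations.

This uses at most $2\eta k+9600qs+2\eta qm\le6\eta k$ products and gives at most $k$ outputs.

Call $j$ *solved* if its continuation contains a point within $r$ of $\kappa_j$. The true index $j_t$ is uniform and independent of $\Gamma$ and of the saved state. Its continuation agrees with the game up to the first successful query. So the expected fraction of solved indices is at least $1/10$. With probability at least $1/20$, at least $m/20$ indices are solved.

Now let $\Gamma$ be an unconditioned Gaussian matrix. By Lemma 6, with probability at least $1/40$ it is good and at least $m/20$ indices are solved.

Apply Theorem 4 with $\nu=2m$ and $\zeta=r$. It gives $\mathbb E\dim\mathcal E\le3456\,\eta m/r^2$. For small $\eta$, we have $\dim\mathcal E\le m/40$ except with probability $1/100$. For large $q$, we have $ke^{-m}\le1/100$. Since $1/40>2/100$, there is an outcome in which all of these favourable events occur.

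In that outcome, each solved $j$ has an output within $5r/4$ of $\xi_j$. Therefore $\operatorname{dist}(\xi_j,\mathcal E)\le7r/2$. If $m'\ge m/20$ indices are solved, goodness and the Eckart–Young theorem give

$$\frac{m'}{1250}\le\frac{m'-\dim\mathcal E}{625}\le\sum_{j\text{ solved}}\operatorname{dist}(\xi_j,\mathcal E)^2\le m'\Big(\frac{7r}{2}\Big)^2<\frac{m'}{3000}.$$

This contradiction proves the claim.

**All blocks.** By Markov's inequality, the probability that at least half of the blocks are cheap is at most $2/5$. Suppose that fewer than half are cheap and that level $n+1$ is reached.

Each block that is not cheap accounts for more than $\eta sq/2$ queries, either made at its levels or touching its matrix. A query is counted at most three times. Hence

$$N\ge\frac{\eta Rsq}{12}=\Omega(Rmq)=\Omega\big(T(1+Q(\Lambda))\big).$$

This is impossible for large $C$. The success probability is therefore at most $2/5+1/10=1/2$. ∎
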